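# Bounded Regret in Adaptive Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown linear system subject to bounded disturbances and hard state and input constraints. The benchmark is a tube-based Model Predictive Controller (MPC) that knows the dynamics. Tranos and Proutiere (2023) stated a regret bound of order $T^{1/2+\varepsilon}$ against this oracle and conjectured that $\log T$ is attainable. We give an algorithm that, with probability at least $1-\delta$, never violates the constraints and has regret at most $C_\star\log(2/\delta)-\Delta T/2$ for all $T$, provided that the long-run optimality gap $\Delta$ of the oracle is positive. We then prove that $\Delta>0$ is the rule. Under mild regularity conditions, it holds for every system and almost every tube gain, and for every nonzero tube gain and almost every multi-input system. No sensitivity property of the closed loop is assumed. The exceptions cannot be removed: our algorithm always has regret $\tilde O(T^{2/3})$, and on one fixed instance every safe algorithm has regret $\Omega(T^{2/3})$.

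## 1. Introduction

A controller that does not know its plant has to pay for learning it, and regret measures this price. For the Linear Quadratic Regulator (LQR), the price over $T$ steps is of order $\sqrt T$ (Abbasi-Yadkori & Szepesvári, 2011; Simchowitz & Foster, 2020). It can be polylogarithmic when part of the model is known (Cassel et al., 2020).

Less is known when constraints must hold during learning. Dean et al. (2019) showed how to identify a system safely, and Li et al. (2021) obtained regret $\tilde O(T^{2/3})$ against safe linear policies. The rate $\tilde O(\sqrt T)$ has since been reached for scalar systems against truncated linear policies (Schiffer & Janson, 2025). It has also been reached in any dimension against linear policies, with chance constraints in place of hard ones (Hutchinson et al., 2026).

The standard tool for hard constraints is tube MPC (Kouvaritakis & Cannon, 2016). Its adaptive versions come with feasibility and stability guarantees (Lorenzen et al., 2017; Lu et al., 2021; Lei et al., 2026). The work closest to ours is that of Tranos and Proutiere (2023). For their algorithm STT-MPC, they state a regret bound $\tilde O(T^{1/2+\varepsilon})$ against the tube MPC that knows the dynamics, and they conjecture a logarithmic bound. Their proof relies on the closed loop forgetting perturbations at a summable rate. It also bounds the excitation cost $\sum_{t\le T}t^{-\varepsilon}$ by a multiple of $T^{1/2+\varepsilon}$, which requires $\varepsilon\ge1/4$.

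In this work, we keep their model, oracle and notion of regret, and show that the regret can generically be bounded independently of $T$. The reason is that the oracle knows the dynamics but plans with a nominal cost, so a learner that also learns the disturbance law can overtake it. It is well known that nominal planning *can* be suboptimal (Chuang et al., 2014; Joa & Borrelli, 2024; Messerer et al., 2024). We prove that the oracle *must* lose a constant per step outside a null set of designs or systems, whether or not constraints are active (Theorem 4.2). We also prove that a safe learner can recover this loss (Theorem 4.1). Finally, an example shows that neither the logarithmic conjecture nor any exponent below $2/3$ can hold on all instances (Theorem 5.1).

The improvement has two costs. Our algorithm solves a convex dynamic program, which is much more expensive than the quadratic program of STT-MPC. Moreover, Theorem 4.2 assumes a positive definite input weight, strictly feasible terminal constraints, and a disturbance law whose support contains a neighborhood of the origin.

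**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_Q^2=x^\top Qx$. The closed ball of radius $\rho$ around the origin is $\mathcal B(\rho)$. Sums of sets are Minkowski sums. A matrix is stable if its spectral radius is below one. We write $\operatorname{dom}f=\{f<\infty\}$ and $f^{[\rho]}(x)=\sup_{\|e\|\le\rho}f(x+e)$. The function $\iota_S$ equals $0$ on $S$ and $+\infty$ elsewhere.

## 2. Problem Setting

Write $z_t=(x_t,u_t)\in\mathbb R^{d_x}\times\mathbb R^{d_u}$ and $\theta^\star=[A^\star\ B^\star]$. The dynamics and the stage cost are
$$
x_{t+1}=\theta^\star z_t+w_t,\qquad c(z)=\|x\|_Q^2+\|u\|_R^2,\qquad Q,R\succeq0 .
$$

**Assumption 2.1** (Parameter uncertainty). The matrix $\theta^\star$ lies in a known bounded polytope $\Theta_0$.

**Assumption 2.2** (Additive disturbance). The $w_t$ are i.i.d. with an unknown centered law $\mu$, supported in $\mathcal B(r)$ and with covariance at least $\nu I$. The numbers $r,\nu>0$ are known.

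**Assumption 2.3** (State and input constraints). The constraint set $\mathcal C=\{(x,u):Fx+Gu\le\mathbf 1\}$ is a compact neighborhood of the origin.

**Assumption 2.4** (Safe start). We know a gain $K_f$, a compact convex set $X_f\ni0$ and numbers $s,\eta>0$ such that, for all $[A\ B]\in\Theta_0$,
$$
(A+BK_f)X_f+\mathcal B(r+s)\subset X_f,\qquad \eta\|B\|\le s,
$$
and $(x,K_fx+\zeta)\in\mathcal C$ for all $x\in X_f$ and $\|\zeta\|\le\eta$. We also know a policy that, for all parameters in $\Theta_0$ and all disturbances in $\mathcal B(r)$, steers $x_0$ into $X_f$ in $N_0\ge1$ steps within the constraints.

These assumptions hold in the setting of Tranos and Proutiere, where $r=3\sigma$. In particular, Assumption 2.4 follows from the feasibility of the first STT-MPC problem, which their analysis requires. The set $X_f$ is the terminal tube section, the margins $s$ and $\eta$ are those reserved for the excitation, and the initial policy is the first plan.

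Let $X$ be the projection of $\mathcal C$ on the state space, $D=\max_{x\in X}\|x\|$ and $\bar c=\max_{\mathcal C}c$. Then $\mathcal B(r+s)\subset X_f\subset X$. Constants denoted by $C$ depend only on the known data above. Constants denoted by $C_\star$ may also depend on $\theta^\star$, $\mu$ and the oracle. Both may change from line to line, and neither depends on time or on $\delta$.

## 3. Model Predictive Control

Our algorithm, Residual Scenario MPC (RS-MPC), uses past residuals as scenarios for future disturbances. It proceeds in epochs $k\ge1$, with parameters
$$
h_k=2^k,\qquad \ell_k=\lceil k+\log(1/\delta)\rceil,\qquad n_k=c_0h_k^2\ell_k,\qquad \epsilon_k=\frac{s}{24h_k}.
$$
The integer $c_0\ge1$ is fixed in Lemma 3.1. Epoch $k$ produces *plan $k$*, a feedback policy for an episode of $h_k$ steps. Plan $0$ applies $u=K_fx$ for $h_0=1$ step.

> **Algorithm 1 (RS-MPC).** Input: confidence $\delta\in(0,1)$.
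>
> Run the initial policy of Assumption 2.4. Then, for $k=1,2,\dots$:
>
> 1. **Probe.** For $n_k$ steps, apply $u_t=K_fx_t+\zeta_t$, with independent $\zeta_t$ uniform on the sphere of radius $\eta$. Let $\hat\theta_k$ be the Least Squares Estimator (LSE) computed from these transitions.
> 2. **Control.** Run $2n_k$ consecutive episodes of plan $k-1$. If its problem is infeasible at some step, apply $K_fx_t$ at that step.
> 3. **Plan.** Build plan $k$ from $\hat\theta_k$ and the $h_kn_k$ transitions of step 2, as described in Section 3.3.

### 3.1 LSE and excitation

The trajectory is bounded even if estimation fails. To see this, let $\Phi_f=A^\star+B^\star K_f$. Assumption 2.4 gives $(1+s/D)\Phi_fX_f\subset X_f$, so $\|\Phi_f^t\|\le(D/s)(1+s/D)^{-t}$. At every step, either $z_t\in\mathcal C$ or $\|u_t-K_fx_t\|\le\eta$, so $u_t-K_fx_t$ is bounded. Hence $\|z_t\|\le\bar z$ for a known $\bar z$, which we take large enough that $\mathcal C\subset\mathcal B(\bar z)$.

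**Lemma 3.1.** One can choose $c_0$, depending only on the known data, so that for every $k$ the event $\mathcal G_k=\{\bar z\|\hat\theta_k-\theta^\star\|\le\epsilon_k\}$ has probability at least $1-e^{-\ell_k}/4$.

*Proof.* Let $\mathcal F_t=\sigma(z_0,\dots,z_t)$. At a probing time, $z_t$ is a fixed invertible linear image of $(x_t,\zeta_t)$. The second moment of this pair given $\mathcal F_{t-1}$ is at least $\operatorname{diag}(\nu I,\eta^2I/d_u)$. Thus $\mathbb E[z_tz_t^\top|\mathcal F_{t-1}]\succeq\nu'I$ for a known $\nu'>0$.

Apply the Azuma–Hoeffding inequality to each entry of the bounded martingale differences $w_tz_t^\top$ and $z_tz_t^\top-\mathbb E[z_tz_t^\top|\mathcal F_{t-1}]$. With the required probability, the sums over the probing steps of epoch $k$ satisfy
$$
\Big\|\sum w_tz_t^\top\Big\|\le C\sqrt{n_k\ell_k},\qquad \sum z_tz_t^\top\succeq\big(\nu'n_k-C\sqrt{n_k\ell_k}\big)I,
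$$
with $C$ independent of $c_0$. For large $c_0$, the second matrix is invertible and $\hat\theta_k-\theta^\star=(\sum w_tz_t^\top)(\sum z_tz_t^\top)^{-1}$ has norm at most $2C/(\nu'h_k\sqrt{c_0})\le\epsilon_k/\bar z$. ∎

### 3.2 Interpolated tubes

For $a\in X$ and $\gamma\in(0,1]$, define
$$
S(a,\gamma)=(1-\gamma)a+\gamma X_f,\qquad q=\frac{8D}{8D+s}.
$$
Splitting the state in this way is the idea of interpolating control (Nguyen et al., 2014). Gradual mixing of policies is used for safe learning by Li et al. (2021) and Hutchinson et al. (2026). The next lemma shows that the weight $\gamma$ can be changed at a geometric rate.

**Lemma 3.2.** Let a matrix $\theta$ and a radius $\varrho$ satisfy
$$
\theta(b,K_fb)+\mathcal B(\varrho+s/2)\subset X_f\quad\text{for all }b\in X_f. \tag{1}
$$
Let $z_a=(a,u_a)\in\mathcal C$ and $x\in S(a,\gamma)$. Then there is $z=(x,u)\in\mathcal C$ with $c(z)\le c(z_a)+\gamma\bar c$ such that
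$$
\theta z+w+\mathcal B(\gamma's/4)\subset S(\theta z_a+w,\gamma')
$$
whenever $\|w\|\le\varrho$, $\theta z_a+w\in X$, $\gamma'\in(0,1]$ and $q\le\gamma'/\gamma\le1/q$.

*Proof.* Write $x=(1-\gamma)a+\gamma b$ with $b\in X_f$, and set $z=(1-\gamma)z_a+\gamma(b,K_fb)$. Convexity gives $z\in\mathcal C$ and the cost bound. Put $a^+=\theta z_a+w$ and $b^+=\theta(b,K_fb)+w$. For $\|e\|\le\gamma's/4$,
$$
\theta z+w+e=(1-\gamma')a^++\gamma'\Big[b^++\Big(1-\frac{\gamma}{\gamma'}\Big)(a^+-b^+)+\frac e{\gamma'}\Big].
$$
We have $|1-\gamma/\gamma'|\le s/(8D)$ and $\|a^+-b^+\|\le2D$. The bracket is therefore within $s/2$ of $b^+$, and it lies in $X_f$ by (1). ∎

Condition (1) holds for $(\theta^\star,r)$. On $\mathcal G_k$ it also holds for $(\hat\theta_k,r+4\epsilon_k)$, because $5\epsilon_k\le s/2$.

### 3.3 The scenario MPC problem

Fix $k$ and drop it from the indices. Split the transitions of step 2, in chronological order, into batches $j=1,\dots,h$ of size $n$. Let $w_{j,i}$ be the disturbance in the $i$-th transition of batch $j$. Let $\hat w_{j,i}$ be the projection on $\mathcal B(r)$ of the corresponding residual $x_{t+1}-\hat\theta z_t$. On $\mathcal G_k$ we have $\|\hat w_{j,i}-w_{j,i}\|\le\epsilon$.

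Set $\hat V_0=\iota_{X_f}$ and, for $j=1,\dots,h$,
$$
\begin{aligned}
\hat V_j(x)=\min_u\ \ & c(z)+\frac1n\sum_{i=1}^n\hat V_{j-1}^{[4\epsilon]}(\hat\theta z+\hat w_{j,i})\\
\text{subject to}\ \ & z=(x,u)\in\mathcal C,\qquad \hat\theta z+\mathcal B(r+4\epsilon)\subset\operatorname{dom}\hat V_{j-1}.
\end{aligned}\tag{2}
$$
When $j$ steps remain in an episode, plan $k$ applies a minimizer of (2). This problem combines min–max feedback MPC (Scokaert & Mayne, 1998) with sample average approximation (Shapiro et al., 2009).

By induction, $\hat V_j$ is convex and lower semicontinuous, and is bounded on its domain, a compact convex subset of $X$. Minimizers therefore exist on the domain, and we fix a measurable selection. Note that $\hat V_{j-1}$ is determined before the disturbances of batch $j$ are drawn.

**Theorem 3.3.** On $\mathcal G_k$, we have $X_f\subset\operatorname{dom}\hat V_j$ for all $j$, and an episode of plan $k$ that starts in $X_f$ remains feasible and ends in $X_f$. On $\bigcap_k\mathcal G_k$, RS-MPC satisfies $z_t\in\mathcal C$ for all $t$.

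*Proof.* By (1) and induction, $u=K_fx$ is feasible in (2) for every $x\in X_f$. If $z$ is feasible in (2), then $\theta^\star z+w\in\hat\theta z+\mathcal B(r+\epsilon)\subset\operatorname{dom}\hat V_{j-1}$. The episode thus remains feasible and ends in $\operatorname{dom}\hat V_0=X_f$. Probing and plan $0$ respect the constraints and preserve $X_f$ by Assumption 2.4. ∎

### 3.4 The oracle tube MPC problem

An *oracle* is specified by the following data:

- a horizon $N$ and a gain $K$ such that $\Phi=A^\star+B^\star K$ is stable;
- a polytope $\mathcal W\supset\mathcal B(r)$ and a tube matrix $\Gamma$;
- entrywise nonnegative matrices $H,H_c$ with $H\Gamma=\Gamma\Phi$ and $H_c\Gamma=F+GK$.

Let $\bar w_i=\max_{w\in\mathcal W}(\Gamma w)_i$, and let $P$ solve $P-\Phi^\top P\Phi=Q+K^\top RK$. At state $x$, the oracle solves
$$
\begin{aligned}
\min_{v,\alpha}\ \ &\sum_{i=0}^{N-1}\big(\|\bar x_i\|_Q^2+\|v_i\|_R^2\big)+\|\bar x_N\|_P^2\\
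\text{subject to}\ \ &\bar x_0=x,\quad \Gamma x\le\alpha_0,\quad \bar x_{i+1}=\Phi\bar x_i+B^\star v_i,\\
&H\alpha_i+\Gamma B^\star v_i+\bar w\le\alpha_{i+1},\quad H_c\alpha_i+Gv_i\le\mathbf 1\quad(0\le i<N),\\
&H\alpha_N+\bar w\le\alpha_N,\quad H_c\alpha_N\le\mathbf 1,
\end{aligned}\tag{3}
$$
and applies $\kappa(x)=Kx+v_0$, with ties broken measurably. The oracle of Tranos and Proutiere is of this form, with $K=K_f$. We denote by $\mathcal X$ the set of states at which (3) is feasible.

We call the oracle *regular* if $R\succ0$ and some $\alpha>0$ satisfies $H\alpha+\bar w<\alpha$ and $H_c\alpha<\mathbf 1$. When $R\succ0$ and the inequality constraints are dropped, (3) yields the feedback $u=Lx$, where
$$
\begin{aligned}
L=L_N(K,\theta^\star)&=K-(R+B^{\star\top}P_{N-1}B^\star)^{-1}B^{\star\top}P_{N-1}\Phi,\\
P_0=P,\qquad P_{i+1}&=Q+\Phi^\top\big(P_i-P_iB^\star(R+B^{\star\top}P_iB^\star)^{-1}B^{\star\top}P_i\big)\Phi .
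\end{aligned}\tag{4}
$$
We call $L$ the *local gain* and write $A_L=A^\star+B^\star L$. The next lemma collects standard facts.

**Lemma 3.4.** Every oracle satisfies (i). A regular oracle also satisfies (ii) and (iii).

(i) If $x\in\mathcal X$, then $(x,\kappa(x))\in\mathcal C$ and $\theta^\star(x,\kappa(x))+\mathcal B(r)\subset\mathcal X$.

(ii) On a neighborhood of the origin, (3) is feasible and $\kappa(x)=Lx$. The matrix $A_L$ is stable.

(iii) For every $\rho>0$, there are $m$ and $\rho'>0$ such that any $m$ consecutive disturbances of norm at most $\rho'$ bring every state of $\mathcal X$ into $\mathcal B(\rho)$.

*Proof.* We have $Fx+G\kappa(x)=H_c\Gamma x+Gv_0\le\mathbf 1$. The next state satisfies $\Gamma x^+\le H\alpha_0+\Gamma B^\star v_0+\bar w\le\alpha_1$. Hence the shifted sequences $(v_1,\dots,v_{N-1},0)$ and $(\alpha_1,\dots,\alpha_N,\alpha_N)$ are feasible at $x^+$. This proves (i).

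For a regular oracle, the constant tube $\alpha_i=\alpha$ is feasible for all small $(x,v)$. The unconstrained minimizer is then feasible for small $x$. So near the origin, $\kappa(x)=Lx$ and the optimal value $U(x)$ of (3) is a quadratic form.

The feasible pairs $(x,v)$ form a bounded set, since $(\bar x_i,K\bar x_i+v_i)\in\mathcal C$. Evaluating the objective at the shifted sequences and using the equation for $P$ gives $U(x^+)\le U(x)-\|v_0\|_R^2+C_\star\|w\|$. Sum this along a trajectory. As $R\succ0$ and $\Phi$ is stable, we obtain
$$
\sum_{t=0}^m\|x_t\|^2\le C_\star\Big(\|x_0\|^2+U(x_0)+\sum_{t<m}\|w_t\|\Big). \tag{5}
$$
By (5), an undisturbed trajectory that starts close enough to the origin stays in the linear region and tends to zero. Thus $A_L$ is stable.

For (iii), take a Lyapunov ellipsoid of $A_L$ inside both $\mathcal B(\rho)$ and the linear region. It is invariant under disturbances of norm at most $\rho'$ when $\rho'$ is small. By (5), $\min_{t\le m}\|x_t\|^2\le C_\star(1/m+\rho')$. For large $m$ and small $\rho'$, the state therefore enters the ellipsoid by time $m$. ∎

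## 4. Regret Analysis

Fix an oracle with $x_0\in\mathcal X$, and let $z_t^\star$ be its trajectory under the same disturbances as the learner. The regret is
$$
R_T=\sum_{t=0}^{T-1}\big(c(z_t)-c(z_t^\star)\big).
$$
We compare both controllers with the best robustly safe one. Set $V_0=\iota_X$, $\bar V_j(y)=\mathbb E\,V_j(y+w)$ and
$$
V_{j+1}(x)=\min\big\{c(z)+\bar V_j(\theta^\star z):\ z=(x,u)\in\mathcal C,\ \theta^\star z+\mathcal B(r)\subset\operatorname{dom}V_j\big\}. \tag{6}
$$
Like $\hat V_j$, these functions are convex and lower semicontinuous, with compact domains in $X$. By induction, their domains contain $X_f$ and $\mathcal X$. Define
$$
J_j^\circ=\min V_j,\qquad J_j^\kappa=\inf_{x\in\mathcal X}\mathbb E\Big[\sum_{t<j}c(z_t^\star)\,\Big|\,x_0^\star=x\Big].
$$
The input $\kappa(x)$ is feasible in (6), so $0\le J_j^\circ\le J_j^\kappa\le j\bar c$. Both sequences are superadditive. For $J^\kappa$ this is the Markov property. For $J^\circ$ it follows by applying the monotone recursion (6) to $V_j\ge V_0+J_j^\circ$. By Fekete's lemma, the *gap*
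$$
\Delta=\lim_{j\to\infty}\frac{J_j^\kappa-J_j^\circ}{j}\in[0,\bar c]
$$
exists. The following two theorems form our main result.

**Theorem 4.1.** Under Assumptions 2.1–2.4, with probability at least $1-\delta$, RS-MPC satisfies the constraints at all times and, for all $T\ge1$,
$$
R_T\le C\,T^{2/3}\log(2T)\log^{1/3}(2T/\delta). \tag{7}
$$
If $\Delta>0$, then on the same event, for all $T\ge1$,
$$
R_T\le C_\star\log(2/\delta)-\Delta T/2. \tag{8}
$$
In that case, for $T\ge2$, the choice $\delta=1/T^2$ gives $\mathbb E[R_T]\le C_\star-\Delta T/4$.

**Theorem 4.2.** Suppose in addition that the origin is an interior point of the support of $\mu$, and consider regular oracles.

(a) For every $\theta^\star$, $\mu$ and $N$, the gains $K$ of all oracles with horizon $N$ and $\Delta=0$ lie in the zero set of a nonzero polynomial.

(b) For every $K\ne0$, there is a Lebesgue-null set of matrices $[A\ B]$, depending only on $(K,Q,R)$, such that the following holds for $\theta^\star$ outside it. If $d_u\ge2$, every oracle with gain $K$ has $\Delta>0$. If $d_u=1$, the same is true except for at most one horizon $N$.

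In particular, if $K$ is drawn from a density, however concentrated, then for each system the condition $\Delta>0$ holds almost surely. RS-MPC uses neither $\Delta$ nor the design of the oracle.

### 4.1 Proof of Theorem 4.1

We first show that the value functions vary little, however many steps remain.

**Lemma 4.3.** For all $j$, we have $V_j\le\min V_j+C$ on $X_f$. On $\mathcal G_k$, the functions of plan $k$ satisfy
$$
\hat V_j(x)\le\min\hat V_j+Ck\quad\text{whenever }x+\mathcal B(\epsilon)\subset\operatorname{dom}\hat V_j .
$$

*Proof.* We claim that, on $\mathcal G_k$,
$$
\hat V_j(x)\le\hat V_j(a)+\frac{\gamma\bar c}{1-q}\quad\text{for all }a\in\operatorname{dom}\hat V_j,\ \gamma\in(0,1],\ x\in S(a,\gamma). \tag{9}
$$
For $j=0$ this follows from the convexity of $X_f$. For $j\ge1$, let $z_a$ be optimal in (2) at $a$. Apply Lemma 3.2 with $(\hat\theta,r+4\epsilon)$ and $\gamma'=q\gamma$. By the induction hypothesis, the resulting $z$ satisfies
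$$
\hat V_{j-1}(\hat\theta z+w)\le\hat V_{j-1}(\hat\theta z_a+w)+\frac{q\gamma\bar c}{1-q}<\infty\quad\text{for all }\|w\|\le r+4\epsilon.
$$
So $z$ is feasible in (2), and adding $c(z)\le c(z_a)+\gamma\bar c$ proves (9). Taking $\gamma=1$ gives $\hat V_j\le\min\hat V_j+C$ on $X_f$. The same induction with $(\theta^\star,r)$ and (6) proves the assertion on $V_j$.

Next, let $M_j(\gamma)$ be the supremum of $\hat V_j$ over all sets $S(a,\gamma)$ with $a\in\operatorname{dom}\hat V_j$. These sets lie in $\operatorname{dom}\hat V_j$, which is convex and contains $X_f$. Lemma 3.2 with $\gamma'=\min\{1,\gamma/q\}$ gives
$$
M_j(\gamma)\le\bar c+M_{j-1}(\min\{1,\gamma/q\}).
$$
We know that $M_0=0$ and $M_j(1)\le\min\hat V_j+C$. Also, $\min\hat V_j$ is nonnegative and nondecreasing in $j$, since $c\ge0$. Iterating until the weight reaches $1$ or the index reaches $0$ yields
$$
M_j(\gamma)\le\min\hat V_j+C\big(1+\log(1/\gamma)\big).
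$$
If $x+\mathcal B(\epsilon)\subset\operatorname{dom}\hat V_j$, then $a=(1+\epsilon/D)x$ lies in this domain. Since $0\in X_f$, we have $x\in S(a,\gamma)$ for $\gamma=\epsilon/(D+\epsilon)$. Finally, $\log(1/\gamma)\le Ck$. ∎

**Lemma 4.4.** There is an event $\mathcal E_k\subset\mathcal G_k$, determined by the end of epoch $k$ and of probability at least $1-3e^{-\ell_k}/4$, on which the following holds. Under fresh disturbances, an episode of plan $k$ started anywhere in $X_f$ has expected cost at most $J_{h_k}^\circ+Ck$.

*Proof.* *Step 1: the planned cost is small.* Let $z_j(a)$ be a measurable minimizer in the definition of $V_j(a)$. Set $Z_0=0$ and
$$
Z_j(a)=c(z_j(a))+\frac1n\sum_iZ_{j-1}\big(\theta^\star z_j(a)+w_{j,i}\big).
$$
Let $\gamma_j=\max\{q^j,q^{h-j},1/h\}$. Then $\gamma_0=\gamma_h=1$, consecutive ratios lie in $[q,1/q]$, and $\sum_{j=1}^h\gamma_j\le C$. We claim that, on $\mathcal G_k$,
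$$
\hat V_j(x)\le Z_j(a)+\bar c\sum_{l=1}^j\gamma_l\quad\text{for all }a\in\operatorname{dom}V_j,\ x\in S(a,\gamma_j). \tag{10}
$$
For $j=0$ this holds because $S(a,1)=X_f$. For $j\ge1$, apply Lemma 3.2 with $(\theta^\star,r)$, $z_a=z_j(a)$ and $\gamma'=\gamma_{j-1}$. Since $\gamma_{j-1}s/4\ge6\epsilon$, we get for all $\|w\|\le r$
$$
\theta^\star z+w+\mathcal B(6\epsilon)\subset S(\theta^\star z_a+w,\gamma_{j-1})\subset\operatorname{dom}\hat V_{j-1},
$$
where the last inclusion comes from the induction hypothesis. Hence $z$ is feasible in (2). Moreover, $\hat\theta z+\hat w_{j,i}+\mathcal B(4\epsilon)\subset\theta^\star z+w_{j,i}+\mathcal B(6\epsilon)$. Applying the induction hypothesis to each term of (2) proves (10).

Let $a^\circ$ minimize $V_h$. Let $\Psi\in[0,h\bar c]$ be the cost of the optimal $h$-step policy from $a^\circ$, viewed as a function of the disturbance sequence. Its mean is $J_h^\circ$, and $Z_h(a^\circ)$ is the average, over all shifts $(l_1,\dots,l_h)$ modulo $n$, of
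$$
\frac1n\sum_{i=1}^n\Psi(w_{h,i+l_h},\dots,w_{1,i+l_1}).
$$
Each of these is a mean of $n$ i.i.d. terms. By Jensen's inequality, Hoeffding's bound on the moment generating function of such a mean also holds for $Z_h(a^\circ)$, as in Hoeffding (1963, Section 5). So, except with probability $e^{-\ell}/4$,
$$
Z_h(a^\circ)\le J_h^\circ+Ch\sqrt{\ell/n}\le J_h^\circ+C .
$$
With (10), this gives $\hat V_h\le J_h^\circ+C$ on $X_f$.

*Step 2: the true cost is not much larger than the planned cost.* Fix an $\epsilon$-net of $X$ with at most $(1+2D/\epsilon)^{d_x}$ points. Fix $j$, write $f=\hat V_{j-1}$, and condition on the history before batch $j$. This history determines $f$ and $\mathcal G_k$, and we work on $\mathcal G_k$.

Let $y'$ be a net point with $y'+\mathcal B(r+2\epsilon)\subset\operatorname{dom}f$. By Lemma 4.3, the variable $f^{[\epsilon]}(y'+w)$ ranges over an interval of length at most $Ck$. The logarithm of the number of pairs $(j,y')$ is at most $C\ell$. By Hoeffding's inequality and a union bound, except with probability $e^{-\ell}/4$, all these pairs satisfy
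$$
\mathbb E_wf^{[\epsilon]}(y'+w)\le\frac1n\sum_if^{[\epsilon]}(y'+w_{j,i})+\frac{Ck}h .
$$
Now let $z$ be optimal in (2) at $x$, and choose a net point $y'$ within $\epsilon$ of $\theta^\star z\in X$. Then $\|y'-\hat\theta z\|\le2\epsilon$, so $y'+\mathcal B(r+2\epsilon)\subset\operatorname{dom}f$. Also, $y'+w_{j,i}$ is within $3\epsilon$ of $\hat\theta z+\hat w_{j,i}$. Therefore
$$
\mathbb E_wf(\theta^\star z+w)\le\mathbb E_wf^{[\epsilon]}(y'+w)\le\frac1n\sum_if^{[4\epsilon]}(\hat\theta z+\hat w_{j,i})+\frac{Ck}h .
$$
That is, $c(z)+\mathbb E_w\hat V_{j-1}(\theta^\star z+w)\le\hat V_j(x)+Ck/h$. Summing over the episode bounds its expected cost from $x$ by $\hat V_h(x)+Ck$, and Step 1 concludes. ∎

We can now prove the theorem. Let $Y_i$ be the regret in the $i$-th episode of epoch $k$, and let $\bar Y_i$ be its conditional mean given the history before that episode. Define
$$
\Delta_k=\big(J^\kappa_{h_{k-1}}-J^\circ_{h_{k-1}}\big)/h_{k-1}\in[0,\bar c].
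$$
The oracle starts the episode in $\mathcal X$, so its conditional expected cost is at least $J^\kappa_{h_{k-1}}$. On $\bigcap_{l<k}\mathcal E_l$, the learner starts in $X_f$, and Lemma 4.4 gives
$$
\bar Y_i\le Ck-h_{k-1}\Delta_k .
$$
For $k=1$ this inequality holds because costs are bounded.

We always have $|Y_i|\le Ch_k$. By the maximal Azuma–Hoeffding inequality, except with probability $e^{-\ell_k}/4$, all partial sums of $Y_i-\bar Y_i$ in epoch $k$ are at most $Ch_k\sqrt{n_k\ell_k}\le Cn_k$.

We now work on the intersection of these events and of the $\mathcal E_k$, over all $k$. Its probability is at least $1-\sum_ke^{-\ell_k}\ge1-\delta$. On it, the constraints hold by Theorem 3.3. The probing phase and one unfinished episode together last at most $2n_k$ steps. Hence
$$
\text{the regret in the first $t$ steps of epoch $k$ is at most } C_1kn_k-\Delta_kt, \tag{11}
$$
where $C_1$ depends only on the known data.

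Let step $T-1$ belong to epoch $k\ge2$. Then $T\ge h_{k-1}n_{k-1}\ge h_kn_k/16$, which gives
$$
n_k\le16\cdot2^{-k}T,\qquad n_k^3\le256\,c_0\ell_kT^2,\qquad k\le C\log(2T). \tag{12}
$$
Since $n_{l+1}\ge4n_l$, summing (11) over the epochs gives $R_T\le\bar cN_0+2C_1kn_k$. Together with (12), this proves (7). If step $T-1$ precedes epoch $2$, then $R_T\le\bar cT$ and $T\le C\log(2/\delta)$, so (7) holds as well.

Suppose now that $\Delta>0$. Choose $k_0\ge2$, independently of $\delta$, such that $\Delta_k\ge3\Delta/4$ and $32C_1k2^{-k}\le\Delta/4$ for all $k\ge k_0$. Epoch $k_0$ starts at a time $t_0\le C_\star\log(2/\delta)$. For $T>t_0$, (11) and (12) give
$$
R_T\le\bar ct_0+\frac\Delta4T-\frac{3\Delta}4(T-t_0)\le2\bar ct_0-\frac\Delta2T .
$$
For $T\le t_0$, the last bound follows from $R_T\le\bar cT$ and $\Delta\le\bar c$. This proves (8).

Finally, $R_T\le CT$ on every trajectory. With $\delta=1/T^2$ and $T\ge2$, we obtain $\mathbb E[R_T]\le C_\star\log(2T^2)-3\Delta T/8+C/T$. This is at most $C_\star-\Delta T/4$ for a larger $C_\star$. ∎

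### 4.2 Proof of Theorem 4.2

We need only one property of the long-run behavior of a regular oracle. Fix $\xi$ in the support of $\mu$ and $\rho>0$. By Lemma 3.4(ii)–(iii), there are $m$ and $\rho'>0$ such that, for every $t>m$ and every initial state in $\mathcal X$,
$$
\|w_{t-1}-\xi\|\le\rho/2\ \text{ and }\ \max_{1\le i\le m}\|w_{t-1-i}\|\le\rho'\quad\Longrightarrow\quad\|x_t^\star-\xi\|\le\rho. \tag{13}
$$
The event on the left has a positive probability that does not depend on $t$. By increasing $m$ and decreasing $\rho'$, we can use the same event for two oracles. From this we derive two necessary conditions for a zero gap.

**Lemma 4.5.** Two regular oracles with zero gap have the same local gain.

*Proof.* Let $\kappa,\kappa'$ have local gains $L\ne L'$ and gaps $\Delta,\Delta'$. Run them under the same disturbances from arbitrary feasible states, and call the trajectories $z_t^\star$ and $z_t'$. For every disturbance in $\mathcal B(r)$, the midpoint $(z_t^\star+z_t')/2$ obeys the dynamics and stays in $\mathcal C$. By induction on $j$ in (6), its expected cost over $j$ steps is at least $V_j((x_0^\star+x_0')/2)\ge J_j^\circ$. By the parallelogram identity,
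$$
c(z_t^\star)+c(z_t')\ge2c\Big(\frac{z_t^\star+z_t'}2\Big)+\frac12\|u_t^\star-u_t'\|_R^2 .
$$
Choose $\xi$ in the support of $\mu$, interior to both linear regions, with $(L-L')\xi\ne0$. For small $\rho$, the event in (13) forces $\|u_t^\star-u_t'\|\ge\|(L-L')\xi\|/2$. Since $R\succ0$, the last term above has mean at least some $\omega>0$, uniformly over $t>m$ and over initial states.

Summing over $t<j$ and taking infima gives $J_j^\kappa+J_j^{\kappa'}\ge2J_j^\circ+\omega(j-m-1)$. Hence $\Delta+\Delta'\ge\omega>0$. ∎

The second condition is a constrained counterpart of the symmetry condition in inverse optimal control (Jameson & Kreindler, 1973). Its proof borrows the cycle argument behind cyclic monotonicity (Rockafellar, 1970, Section 24), and does not require differentiable value functions.

**Lemma 4.6.** If a regular oracle has zero gap and $A_L$ is invertible, then $\Lambda=RLA_L^{-1}B^\star$ is symmetric.

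*Proof.* For $x\in\mathcal X$, define the one-step loss
$$
g_j(x)=c(x,\kappa(x))+\bar V_j\big(\theta^\star(x,\kappa(x))\big)-V_{j+1}(x)\ge0 .
$$
Telescoping gives
$$
\mathbb E\sum_{t<j}c(z_t^\star)=V_j(x_0^\star)+\sum_{t<j}\mathbb E\,g_{j-1-t}(x_t^\star). \tag{14}
$$
Since $\mathcal B(r+s)\subset X_f$, Lemma 4.3 shows that the convex functions $\bar V_j$ have oscillation at most $C$ on $\mathcal B(s)$. They are therefore Lipschitz on $\mathcal B(s/2)$, uniformly in $j$.

For $(x,d)$ in a neighborhood of the origin that does not depend on $j$, the input $Lx+d$ is feasible in (6). Thus
$$
g_j(x)\ge\phi_j(x,d):=-2d^\top RLx-\|d\|_R^2+\bar V_j(A_Lx)-\bar V_j(A_Lx+B^\star d).
$$
After shrinking this neighborhood, the functions $\phi_j$ are Lipschitz on it, uniformly in $j$.

Consider a closed polygon $p_1,\dots,p_M,p_{M+1}=p_1$ in $\mathbb R^{d_u}$. Put $d_i=p_{i+1}-p_i$ and $\xi_i=A_L^{-1}B^\star p_i$. Then $A_L\xi_i+B^\star d_i=A_L\xi_{i+1}$. For a small polygon, the value terms therefore cancel around the cycle:
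$$
\sum_i\phi_j(\xi_i,d_i)=-2\sum_id_i^\top\Lambda p_i-\sum_i\|d_i\|_R^2=:\omega .
$$
Suppose that $\Lambda$ is not symmetric. The field $p\mapsto\Lambda p$ then has negative circulation around some oriented circle. For fine inscribed polygons, $\sum_id_i^\top\Lambda p_i$ approaches this circulation and $\sum_i\|d_i\|_R^2$ approaches zero. So some polygon has $\omega>0$. As $\omega$ is homogeneous of degree two, we may scale the polygon down until every $\xi_i$ is in the support of $\mu$ and every $(\xi_i,d_i)$ is interior to the neighborhood above.

For each $j$, some $i$ satisfies $\phi_j(\xi_i,d_i)\ge\omega/M$. Hence $g_j\ge\omega/(2M)$ on a ball around $\xi_i$ whose radius does not depend on $j$. Apply (13) to each of the finitely many $\xi_i$. It shows that the terms $\mathbb E\,g_{j-1-t}(x_t^\star)$ with $t>m$ have a common positive lower bound, for some $m$ and all initial states. By (14), $\Delta>0$. ∎

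We now prove the theorem. By (4), $L_N$ is a rational function of $(K,\theta)$, and its denominator does not vanish when $A+BK$ is stable.

*Part (a).* Suppose that some oracle has zero gap, as otherwise there is nothing to prove. Let $L^\circ$ be its local gain and $A^\circ=A^\star+B^\star L^\circ$. By Lemma 4.5, every zero-gap oracle with horizon $N$ satisfies $L_N(K,\theta^\star)=L^\circ$. It suffices to show that this rational equation fails for some stabilizing $K$, since clearing denominators then gives the polynomial.

Assume that it holds on the whole open set of stabilizing gains. This set contains $L^\circ$ by Lemma 3.4(ii). Rearranging (4) gives
$$
R(K-L^\circ)=B^{\star\top}P_{N-1}(K)A^\circ\quad\text{for all $K$ near }L^\circ .
$$
If $B^\star=0$ or $A^\circ$ is singular, there is $\xi\ne0$ with $(K-L^\circ)\xi=0$ for all such $K$, which is impossible. Otherwise,
$$
R(K-L^\circ)(A^\circ)^{-1}B^\star=B^{\star\top}P_{N-1}(K)B^\star\succeq0 .
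$$
Taking $K=L^\circ\pm E$ shows that $E(A^\circ)^{-1}B^\star=0$ for every small matrix $E$. Hence $B^\star=0$, a contradiction.

*Part (b).* Evaluate (4) at $\theta_\tau=[\tfrac12I\ \ \tau B_0]$ as $\tau\to0$. Induction gives $P_i=\frac43(Q+4^{-i}K^\top RK)+O(\tau)$, and so
$$
L_N=K-\tfrac{2\tau}3R^{-1}B_0^\top\big(Q+4^{1-N}K^\top RK\big)+O(\tau^2),\qquad \Lambda=2\tau RKB_0+O(\tau^2).
$$
Since $K\ne0$, some $B_0$ has $B_0^\top K^\top RK\ne0$. Thus $L_N-L_{N'}$ is a nonzero rational function of $\theta$ whenever $N\ne N'$. So is $\det A_L$, which tends to $2^{-d_x}$.

If $d_u\ge2$, we can also choose $B_0$ with $RKB_0=ab^\top$, where $a$ and $b$ are nonzero and orthogonal. Then $\Lambda-\Lambda^\top$ is a nonzero rational function of $\theta$, for every $N$.

The zero sets of these countably many functions form a null set that depends only on $(K,Q,R)$. Outside it, Lemma 4.5 allows a zero gap for at most one horizon. When $d_u\ge2$, Lemma 4.6 allows it for none. ∎

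## 5. An Exceptional Example

We now show that exceptional instances exist, and that (7) is optimal up to logarithmic factors. Superscripts denote coordinates. Consider the system
$$
x_{t+1}=\big(0,\ \ u_t^{(1)}-10x_t^{(1)},\ \ u_t^{(1)},\ \ x_t^{(3)}-b\,u_t^{(2)}\big)+w_t,\qquad x_0=0,
$$
with unknown $b\in[1/2,3/2]$ and true value $b^\star=1$. The cost is $c(z)=(x^{(2)})^2+\|u\|^2$, and the constraints are
$$
\|x\|_\infty\le100,\qquad x^{(4)}\le7,\qquad|u^{(1)}|\le10,\qquad|u^{(2)}|\le1 .
$$
Let $f_0(y)=10\cos^2(5\pi y)$ for $|y|\le0.1$, and $f_0(y)=0$ otherwise. Under $\mu$, the coordinates of $w_t$ are independent with density
$$
f(y)=(1-p)f_0(y)+\tfrac p2f_0(y-1.4)+\tfrac p2f_0(y+1.4),
$$
where $p\in(1/2,1)$ makes the variance equal to one. Thus $\mu$ is isotropic with $\sigma=1$ and $r=3$, and the origin is interior to its support. Assumption 2.4 holds with $K_f=0$, $s=1/4$, $\eta=1/6$, and $X_f$ the centered box with half-widths $(3.25,36,3.25,6.5)$.

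The oracle has $K=0$, $N=2$ and $\mathcal W=[-3,3]^4$. The rows of $\Gamma$ are $\pm e_1^\top,\pm e_2^\top/20,\pm e_3^\top,\pm e_4^\top/2$, so that $\{\Gamma x\le\mathbf 1\}$ is $\frac12$-contractive. As in Tranos and Proutiere (2023), $H$ and $H_c$ have minimal row sums. The tube sections are then boxes, propagated by interval arithmetic. The box $X_f$ shows that the oracle is regular.

Call an algorithm *$T$-safe* if it violates a constraint before time $T$ with probability at most $1/T^2$, for every $b\in[1/2,3/2]$ and every centered disturbance law on $\mathcal B(3)$ with identity covariance. RS-MPC with $\delta=1/T^2$ is $T$-safe. This is also the confidence level in the expected regret bound of Tranos and Proutiere.

**Theorem 5.1.** There are $c_1>0$ and $T_1$ such that, for all $T\ge T_1$, every $T$-safe algorithm has $\mathbb E[R_T]\ge c_1T^{2/3}$ on the instance $(b^\star,\mu)$.

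*Proof.* *Step 1: the oracle.* Here $\|x\|_P^2=(x^{(2)})^2+100(x^{(1)})^2$. Up to a term independent of $v$, the objective of (3) is
$$
2(v_0^{(1)}-5x^{(1)})^2+(v_0^{(2)})^2+2(v_1^{(1)})^2+(v_1^{(2)})^2 .
$$
The bounds on $x^{(4)}$ and $u^{(2)}$ force $v_0^{(1)}\le1+v_1^{(2)}\le2$. Under these inequalities alone, the minimizer has $v_0^{(2)}=v_1^{(1)}=0$. It has $(v_0^{(1)},v_1^{(2)})=(5x^{(1)},0)$ if $x^{(1)}\le0.1$, and $(v_0^{(1)},v_1^{(2)})=(2,1)$ if $x^{(1)}\ge1.3$. No other values of $x^{(1)}$ occur under $\mu$.

This minimizer is feasible in (3) when $x\in X$, $|x^{(1)}|\le1.5$ and $x^{(3)}\in[-9,3.5]$. Indeed, take as tube sections $\{x\}$, its one-step reachable box, and the invariant box $[-3,3]\times[-33,33]\times[-3,3]\times[-15,7]$. These conditions on $x$ persist under $\mu$. Hence $u_t^\star=(\min\{5x_t^{(1)},2\},0)$ for all $t$.

*Step 2: what safety requires.* Let $\mathbb P_b$ be the law of the learner's trajectory under $(b,\mu)$. We claim that
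$$
\sum_{t\le T-3}\mathbb P_b\big(u_t^{(1)}>1+b\big)\le1296. \tag{15}
$$
Let $\mu_1$ put mass $1/18$ on each point $\pm3e_i$ and the remaining mass on $0$. Draw each disturbance from $\mu_1$ with probability $1/T$, and from $\mu$ otherwise. This mixture is centered and has identity covariance.

Consider the event that the first draw from $\mu_1$ occurs at time $t$, that $u_t^{(1)}>1+b$, and that $(w_t,w_{t+1})=(3e_3,3e_4)$. On this event, $x_{t+2}^{(4)}=u_t^{(1)}+6-bu_{t+1}^{(2)}$, so either $u_{t+1}^{(2)}>1$ or $x_{t+2}^{(4)}>7$. These events are disjoint. Their probabilities are $(1-1/T)^t(18T)^{-2}\,\mathbb P_b(u_t^{(1)}>1+b)$, and their sum is at most $T^{-2}$. Since $(1-1/T)^t\ge1/4$, we obtain (15).

*Step 3: the cost of caution and of exploration.* The function $\sqrt f$ is Lipschitz with compact support, so $I=\frac12\|(\sqrt f)'\|_{L^2}^2$ is finite. Set $\tau=(32IT)^{-1/3}$, which is below $1/2$ for large $T$. Define
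$$
M=\#\{t\le T-3:\ x_t^{(1)}\ge1.3,\ u_t^{(1)}\le2-\tau\},\qquad U=\sum_{t\le T-3}(u_t^{(2)})^2 .
$$
Given $z_t$, the mean of $(x_{t+1}^{(2)})^2+\|u_t\|^2$ is
$$
2(u_t^{(1)}-5x_t^{(1)})^2+(u_t^{(2)})^2+50(x_t^{(1)})^2+1 .
$$
The coordinate $x_t^{(1)}$ is the same for the learner and the oracle. Consider the excess of the first term over its value for the oracle. It is always at least $-61$, it is nonnegative when $u_t^{(1)}\le2$, and it is at least $18\tau$ at the times counted by $M$. By (15) with $b=1$,
$$
\mathbb E_1[R_T]\ge\mathbb E_1[18\tau M+U]-C. \tag{16}
$$

*Step 4: change of measure.* Let $\mathcal A=\{M\ge T/8\}\cup\{U>\tau T\}$. For $t\ge1$, the events $\{x_t^{(1)}\ge1.3\}$ are independent and have probability $p/2>1/4$. By the law of large numbers, (15) with $b=1-\tau$, and Markov's inequality, $\mathbb P_{1-\tau}(\mathcal A)\ge3/4$ for all $T$ beyond a threshold that does not depend on the algorithm.

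Stop the experiment when the algorithm selects an input that would push the running sum defining $U$ above $\tau T$, before that input is applied. The stopped record determines $\mathcal A$. Saligrama (2026) uses a similar stopping device for safe control.

Under $b=1$ and $b=1-\tau$, the laws of the next state differ by a shift $\tau u_t^{(2)}$ in one coordinate. Their Hellinger affinity is at least $1-I\tau^2(u_t^{(2)})^2$, because
$$
\int\sqrt{f(y)f(y-a)}\,dy=1-\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-a)}\big\|_{L^2}^2\ge1-Ia^2 .
$$
By backward induction, the affinity of the remaining record is at least $1-I\tau^2\beta$ when a budget $\beta\le\tau T$ remains. The two stopped laws thus have affinity at least $1-I\tau^3T=31/32$. Their total variation distance is at most $\sqrt{2/32}=1/4$.

Hence $\mathbb P_1(\mathcal A)\ge1/2$, and (16) gives $\mathbb E_1[R_T]\ge\tau T/2-C$, which is of order $T^{2/3}$. ∎

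**Remark 5.2.** Measuring the inputs in small enough units leaves this example unchanged and makes the excitation of STT-MPC fit within the margins of $X_f$. The first STT-MPC problem is then feasible. Under the assumptions of Tranos and Proutiere alone, a $T$-safe algorithm can therefore guarantee neither logarithmic regret nor regret $\tilde O(T^{1/2+\varepsilon})$ with $\varepsilon<1/6$.

## 6. Conclusions

Against a regular tube MPC that knows the dynamics, a safe learner generically has bounded regret, and eventually gains a fixed amount per step. On every instance its regret is $\tilde O(T^{2/3})$, and this exponent cannot be lowered. The proofs use convexity in place of a sensitivity property of the closed loop.

Three questions remain open. The constant in (8) depends on the instance, and explicit lower bounds on $\Delta$ would show how soon the learner overtakes the oracle. For single-input systems, we do not know whether the exceptional horizon in Theorem 4.2(b) can be removed. Finally, we do not know whether bounded regret is attainable with one quadratic program per step.
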